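# Complementary Information Manifolds and an Uncertainty Principle for Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** What becomes of the information that an optimal persuader conceals? A sender with quadratic utility projects the state onto a manifold with one dimension for each direction of good information. A rival with the opposite utility would project it onto a manifold of the complementary dimension. We show that, for every prior with a density and finite variance, the two projections together determine the state and on average expand volume. As a result, the two senders cannot both gain little. Their shortfalls from the Gaussian values, measured in nats, add up to at most the relative entropy of the prior with respect to the Gaussian with the same covariance. This bound is sharp for every covariance matrix and every level of entropy. We apply the method to product disclosure and insider trading.

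**Keywords:** Bayesian Persuasion, Optimal Information Manifold, Entropy, Mean Curvature Flow

**JEL:** D82, D83, G14

## 1. Introduction

A seller and a short seller who observe the same data will want to publicize different parts of it. Malamud and Schrimpf (2021) describe this choice geometrically. A sender with commitment projects the state onto an *optimal information manifold*. She reveals the "good" directions, in which her utility is convex, and pools along the "bad" ones. If her utility $W$ is a quadratic form with $p$ positive and $q$ negative eigenvalues, the manifold has dimension $p$.

For a rival with utility $-W$, good and bad change places, so his manifold has dimension $q$. The two dimensions add up to that of the state. Does the rival then reveal what the sender hides? And if the prior makes persuasion nearly worthless for one of them, must it make persuasion valuable for the other?

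With a Gaussian prior, the two manifolds are complementary linear subspaces and the two signals are independent components of the state. With other priors, each manifold solves its own non-linear problem, and explicit solutions are rare. The covariance matrix bounds both values from above (Tamura, 2018). However, it cannot keep them away from zero, because revealing good information may move beliefs about bad information even when the two are uncorrelated.

We obtain three results. *First,* the two manifolds form a coordinate system for the state. Each policy is designed as if its sender were alone, yet a receiver who sees both signals learns the state exactly. The logarithm of the Jacobian of these coordinates has non-negative mean.

*Second,* the gains from persuasion, $V_+$ and $V_-$, obey an uncertainty principle. In the two-dimensional model of Rayo and Segal (2010), where $W(a)=a_1a_2$, it is the left half of
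$$N(\omega)^2\ \le\ 4\,V_+V_-\ \le\ \det\Sigma .\tag{1}$$
Here $N(\omega)$ is the entropy power of the prior and $\Sigma$ is its covariance. The outer inequality is Shannon's maximum entropy bound, so the values of two persuasion problems fit between its sides. In any dimension, we show that the non-Gaussianity of the prior is a single budget, which must cover the shortfalls of both senders from their Gaussian values.

*Third,* this bound cannot be improved. For given covariance and entropy, we find exactly how much both senders can lose. The worst priors are Gaussians contaminated by rare, large shocks in directions where $W$ vanishes.

The argument has two parts. Bayes' rule makes the curvature of a manifold average out within each pool, which bounds the entropies of the two signals from below. A volume estimate, proved by mean curvature flow, then converts entropy into utility. We assume no smoothness of the prior or the manifolds.

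Section 2 discusses related work and Section 3 sets up the model. Sections 4 and 5 develop the two parts of the argument, and Section 6 combines them. Section 7 gives applications and Section 8 concludes. Proofs are in the Appendix.

## 2. Literature Review

We use the persuasion model of Kamenica and Gentzkow (2011). Its quadratic case appears in Rochet and Vila (1994), Rayo and Segal (2010), Kramkov and Xu (2022), and Dworczak and Kolotilin (2024). Tamura (2018) derives the covariance upper bound and shows that Gaussian priors attain it. Malamud and Schrimpf (2021) treat elliptical priors, and Sayin and Başar (2019) study convex programming formulations.

The most complete theory for general priors is due to Kramkov and Sîrbu (2024a,b). They prove duality, existence and uniqueness, and they split a Gaussian state into independent positive and negative parts. We start from their duality theorem. Theorem 1 extends their splitting to all priors with a density, in non-linear form, and Theorem 2 supplies a sharp lower counterpart to Tamura's bound. We know of no earlier result relating the optimal policies or values of $W$ and $-W$ for general priors.

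Full revelation by several senders is familiar as an equilibrium outcome. See Gentzkow and Kamenica (2017), and especially Battaglini (2002), where each sender reports a different dimension of the state. Our two senders do not interact.

The volume we use was linked to optimal transport by Kim, McCann and Warren (2010). Chen, Li, Xi and Xu (2026) prove a sharp estimate for this volume by comparison with maximal submanifolds, and deduce a Blaschke–Santaló inequality. Our Proposition 1 is a Gaussian-weighted estimate of the same kind, which we use as a tool. Its proof applies the monotonicity formula of Huisken (1990), whose sign is reversed in our setting, to the flow of Li and Salavessa (2011). For graphs of gradients, its entropic form is the inequality of Fathi (2018). Nakamura and Tsuji (2024) prove the functional Blaschke–Santaló inequality with a different flow.

## 3. Model

The state $\omega\in\mathbb R^M$ has a density $\mu_0$, mean zero and a finite covariance matrix $\Sigma$. After a signal $s$, the receiver takes the action $a=E[\omega|s]$. Let $W(a)=a^\top Ha$, where $H$ is symmetric and invertible, with $p\ge1$ positive and $q=M-p\ge1$ negative eigenvalues. The values of the sender and the rival are
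$$V_\pm=\sup_s E\big[\pm W(E[\omega|s])\big].$$
These are also their gains over silence. A non-zero mean, or a linear term in $W$, would leave the gains unchanged. We write $\langle a,b\rangle=a^\top Hb$, and orthogonality always refers to this form.

Let $\lambda^+_1,\dots,\lambda^+_p$ and $-\lambda^-_1,\dots,-\lambda^-_q$ be the positive and negative eigenvalues of $\Sigma H$. Diagonalizing $\Sigma^{1/2}H\Sigma^{1/2}$ gives linear coordinates $(x,y)\in\mathbb R^p\times\mathbb R^q$ in which
$$W(x,y)=|x|^2-|y|^2,\qquad \Sigma=\operatorname{diag}(\lambda^+,\lambda^-).$$
Unless stated otherwise, we use these *normal coordinates*. Jensen's inequality gives Tamura's bound
$$0\le V_\pm\le \bar V_\pm:=\sum_i\lambda_i^\pm .$$

The entropy, entropy power and *non-Gaussianity* of the prior are
$$h(\omega)=-E[\log\mu_0(\omega)],\qquad N(\omega)=\frac{e^{2h(\omega)/M}}{2\pi e},\qquad \mathcal D=\tfrac12\log\big((2\pi e)^M\det\Sigma\big)-h(\omega).$$
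The number $\mathcal D\in[0,\infty]$ is the relative entropy of the prior with respect to the centered Gaussian with covariance $\Sigma$. It does not depend on the coordinates.

We take the following result from Kramkov and Sîrbu (2024a, Theorem 2.5 and Example 2.4).

**Duality Theorem.** *An optimal signal exists. There is a 1-Lipschitz map $f_+:\mathbb R^p\to\mathbb R^q$, with graph $\Xi_+$, such that the action induced by any optimal signal almost surely lies in $\Xi_+$ and attains*
$$\psi(\omega)=\sup_{b\in\Xi_+}\big\{\langle b,\omega\rangle-\tfrac12W(b)\big\}.\tag{2}$$

We call $\Xi_+$ the sender's optimal information manifold. Because the prior has a density, the optimal action is an almost surely unique function $a_+(\omega)$ of the state (Kramkov and Sîrbu, 2024b; see also Appendix A). The rival has a policy $a_-$ and a manifold $\Xi_-=\{(f_-(y),y)\}$. Every statement about the sender applies to him, with $-W$ in place of $W$ and the two blocks exchanged.

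## 4. Complementary Information Manifolds

We first describe how the optimal action responds to the state.

**Lemma 1 (The derivative of an optimal policy).** *There is a Borel set $\Omega_0$ of prior probability one such that, for $\omega\in\Omega_0$ and $a_+(\omega)=(x,f_+(x))$:*

1. *The map $f_+$ is differentiable at $x$, $W$ is positive definite on the tangent plane $T_+$ of $\Xi_+$ at $a_+(\omega)$, and $\omega-a_+(\omega)\in T_+^\perp$.*
2. *The policy is differentiable at $\omega$ relative to $\Omega_0$, with $Da_+=U_+B_+U_+^\top H$. Here the columns of $U_+$ are an orthonormal basis of $T_+$, and $B_+(\omega)$ is symmetric and positive definite.*

*Moreover, $x$ has a Lebesgue density on $\mathbb R^p$, and $E[\operatorname{tr}B_+^{-1}]\le p$.*

The last inequality has a simple explanation when $\Xi_+$ is smooth. In that case $\mathrm{Id}-B_+^{-1}$ is the second fundamental form of $\Xi_+$ paired with the forecast error $\omega-a_+$, and this error has mean zero in every pool. Since $\log t\ge1-1/t$, we get
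$$E[\log\det B_+]\ \ge\ p-E[\operatorname{tr}B_+^{-1}]\ \ge\ 0.\tag{3}$$

**Definition 1.** For a 1-Lipschitz map $f$, let $j_f=\det(\mathrm{Id}-Df^\top Df)^{1/2}$. The *volume* on $\Xi_+$ is $d\mathrm{vol}_+=j_{f_+}(x)\,dx$. By Lemma 1, $a_+$ has a density $r_+$ with respect to $\mathrm{vol}_+$. The *entropy of the policy* is $h(a_+)=-E[\log r_+(a_+)]$.

This is the volume obtained when lengths on the manifold are measured by $W$. The matrix $C=U_+^\top HU_-$ records how far the two tangent planes are from being orthogonal. We write $I$ for mutual information.

**Theorem 1 (The two manifolds are coordinates).**

1. *Almost surely, $\omega$ is the only common point of the planes $a_++T_+^\perp$ and $a_-+T_-^\perp$. Hence $(a_+,a_-)$ determines the state.*
2. *The pair $(a_+,a_-)$ has a density with respect to $\mathrm{vol}_+\otimes\mathrm{vol}_-$. At $(a_+(\omega),a_-(\omega))$ it equals $\mu_0(\omega)/\mathcal J(\omega)$, where*
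$$\mathcal J=\det B_+\,\det B_-\,\det(\mathrm{Id}+C^\top C)^{1/2},\qquad E[\log\mathcal J]\ge0 .$$
3. *If $h(\omega)$ is finite, then*
$$h(a_+)+h(a_-)=h(\omega)+I(a_+;a_-)+E[\log\mathcal J],\tag{4}$$
*and all terms are finite.*

Thus the two policies together carry at least the entropy of the state. The excess comes from dependence between the signals, from curvature, and from the angle between the manifolds.

Some restriction on $W$ is needed for item 1. Let $\omega$ be uniform on $[-1,1]$ and $W(a)=-a^3$. The convex majorant $\max\{-a^3,\ \frac1{32}-\frac3{16}a\}$ shows that it is optimal to pool $[-\frac12,1]$ and reveal the rest. By symmetry, the rival pools $[-1,\frac12]$. Neither policy separates the states in $[-\frac12,\frac12]$.

## 5. From Entropy to Utility

The sender's value is a difference of variances, $V_+=E|x|^2-E|f_+(x)|^2$. The two terms may almost cancel, so a dispersed action need not be valuable. However, cancellation also shrinks the volume of the manifold. The next result compares the two effects.

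**Proposition 1 (Planes maximize Gaussian volume).** *For every 1-Lipschitz $f:\mathbb R^p\to\mathbb R^q$ and every $\theta>0$, there is a $w\in\mathbb R^q$ such that*
$$\int_{\mathbb R^p}\exp\Big(-\frac{|x|^2-|f(x)-w|^2}{2\theta}\Big)\,j_f(x)\,dx\ \le\ (2\pi\theta)^{p/2}.\tag{5}$$

A linear map of norm less than one gives equality with $w=0$.

To express values in nats, we use the Gaussian rate-distortion function (Cover and Thomas, 2006, Chapter 10). For $0<V\le\bar V_\pm$, choose $\theta>0$ so that the numbers $s_i^\pm=\min\{\lambda_i^\pm,\theta\}$ sum to $V$, and let
$$R_\pm(V)=\frac12\sum_i\log\frac{\lambda_i^\pm}{s_i^\pm}.\tag{6}$$
We set $R_\pm(0)=\infty$. The function $R_\pm$ decreases continuously and strictly from $\infty$ to $R_\pm(\bar V_\pm)=0$. It therefore measures the shortfall of $V$ from the Gaussian value.

**Corollary 1 (A small gain requires low entropy).** *If $h(a_\pm)$ is finite, then $V_\pm>0$ and*
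$$h(a_\pm)\ \le\ \frac12\sum_i\log(2\pi e\lambda_i^\pm)-R_\pm(V_\pm).$$

## 6. The Uncertainty Principle

Combining the last two sections gives our main result.

**Theorem 2 (The senders share one budget).** *For every prior with a density and finite variance,*
$$R_+(V_+)+R_-(V_-)+I(a_+;a_-)\ \le\ \mathcal D.\tag{7}$$
*If $\mathcal D<\infty$, then $R_+(V_+)+R_-(V_-)=\mathcal D$ if and only if the prior is Gaussian.*

Any part of the budget that the prior spends against one sender is unavailable against the other. Also, when $\mathcal D$ is small, the two signals are nearly independent and both values are nearly Gaussian, in any dimension.

**Corollary 2 (Product form).** *In any linear coordinates,*
$$\frac{V_+}{\bar V_+}\cdot\frac{V_-}{\bar V_-}\ge e^{-2\mathcal D}
\qquad\text{and}\qquad
\Big(\frac{V_+}{p}\Big)^{p}\Big(\frac{V_-}{q}\Big)^{q}\ \ge\ |\det H|\,N(\omega)^M .\tag{8}$$
*When $\mathcal D<\infty$, the second inequality is an equality exactly when the prior is Gaussian, the $\lambda_i^+$ are all equal, and the $\lambda_j^-$ are all equal.*

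The second inequality does not involve $\Sigma$. Gaussian priors are the best ones for the two senders at a given covariance, but they include the worst ones at a given entropy.

Although only Gaussians exhaust the budget exactly, every budget can be exhausted in the limit.

**Proposition 2 (The largest common loss).** *Fix $H$, $\Sigma$ and $d\in[0,\infty)$. Let $\ell\in[0,\min\{\bar V_+,\bar V_-\})$ be the unique solution of*
$$R_+(\bar V_+-\ell)+R_-(\bar V_--\ell)=d.$$
*Over all priors with covariance $\Sigma$ and $\mathcal D\le d$,*
$$\sup\ \min\{\bar V_+-V_+,\ \bar V_--V_-\}=\ell .$$

The proof adds rare, large shocks along vectors $\eta$ with $W(\eta)=0$. These shocks raise the covariance, but in the limit neither sender can profit from them. In particular, if $\bar V_+=\bar V_-$, both values can be made arbitrarily small at a fixed covariance.

## 7. Applications

### 7.1 Supplying Product Information

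In the model of Rayo and Segal (2010) with a uniform outside option, the state $(u,v)$ consists of the seller's profit and the buyer's value, and $W(a)=a_1a_2$. The rival is an agent who holds a short position in the seller. Here $|\det H|=1/4$ and $\bar V_+\bar V_-=\det\Sigma/4$, so Corollary 2 gives (1). Every Gaussian prior makes both inequalities in (1) equalities.

For example, suppose that the prospect is uniform on a bounded set of area $A$. Whatever the shape of this set,
$$\sqrt{V_+V_-}\ \ge\ \frac{A}{4\pi e}.$$

### 7.2 Multiple Products and Insider Trading

With $n$ products and uniform acceptance rates, as in Malamud and Schrimpf (2021), we have $u,v\in\mathbb R^n$ and $W(a)=a_1^\top a_2$. If profits are independent of values, Lemma 1 yields a bound for the seller alone.

**Proposition 3 (Independent profits and values).** *If $u$ and $v$ are independent and have finite entropies, then*
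$$V_+\ \ge\ \frac n2\sqrt{N(u)N(v)} .$$
*Equality holds for Gaussian $u$ and $v$ whose covariance matrices multiply to a multiple of the identity.*

The same bound applies to the market of Rochet and Vila (1994). An insider observes the noise order $u$ and the asset values $v$. She chooses the total order $r$, which trades at the price $P(r)$. Her profit is
$$\Pi(u,v)=\sup_r\,(r-u)^\top(v-P(r))\ \ge\ 0.$$
The function $\Pi+W$ is a supremum of affine functions of $(u,v)$, and $E[W(\omega)]=0$ by independence. Jensen's inequality therefore gives
$$E[\Pi]\ge E[(\Pi+W)(a_+)]\ge V_+.$$
For one asset, Kyle's (1985) profit $\sigma_u\sigma_v/2$ thus becomes a lower bound once variances are replaced by entropy powers. The bound holds for every pricing rule and without normality.

## 8. Conclusion

The optimal information manifolds of two opposed quadratic senders are complementary: together they recover the state and at least all of its entropy. This gives sharp lower bounds on the value of persuasion without solving for either manifold. Two questions remain open. Proposition 2 shows that (7) is tight when the two losses are equal, but we do not describe all attainable pairs $(V_+,V_-)$. We also do not know which non-quadratic utilities retain item 1 of Theorem 1.

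# Appendix

We use two standard facts.

*Change of variables.* Suppose that a map is differentiable at every point of a Borel set, relative to that set. Then it is Lipschitz on each of countably many pieces covering the set, so the area and coarea formulas apply (Federer, 1969, Sections 3.1 and 3.2).

*Gibbs' inequality.* Let $r$ be the density of a random variable with respect to some measure. Let $k>0$ have integral at most one for that measure, with $E|\log k|<\infty$. Since $-\log r\le-\log k+k/r-1$, the positive part of $-\log r$ is integrable and $-E[\log r]\le-E[\log k]$. Taking $k$ to be a Gaussian density in $x$, and using $j_f\le1$, shows that $h(a_+)\in[-\infty,\infty)$ is well defined.

## A. Proofs: Complementary Information Manifolds

**Proof of Lemma 1.** We drop the subscript $+$. In normal coordinates, $H^{-1}=H$.

*Step 1: Differentiability.* The convex set $\{\psi<\infty\}$ has prior probability one, and its boundary is Lebesgue-null. Hence its interior $O$ has probability one. Near any $\omega\in O$ the function $\psi$ is bounded, so maximizing sequences in (2) are bounded and the supremum is attained. Every maximizer $b$ satisfies $Hb\in\partial\psi(\omega)$.

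By Alexandrov's theorem (Villani, 2009, Theorem 14.25), there is a Borel set $A$ of full Lebesgue measure in $O$ on which $\psi$ is twice differentiable, with Hessian $S(\omega)\succeq0$. On $A$ the maximizer is therefore unique, $a(\omega)=H\nabla\psi(\omega)$, and
$$\psi(\omega+z)=\psi(\omega)+\langle a(\omega),z\rangle+\tfrac12z^\top Sz+o(|z|^2),$$
$$a(\omega+z)=a(\omega)+HSz+o(|z|)\qquad(\omega+z\in A).$$

*Step 2: Averaging over a pool.* For $b\in\Xi$, let $\delta(b,\omega)=2\psi(\omega)-2\langle b,\omega\rangle+W(b)\ge0$. For $\omega\in A$ and $a=a(\omega)$,
$$\delta(b,\omega)=W(b-a)-2\langle b-a,\omega-a\rangle.\tag{9}$$
Let $\mu_a$ be the conditional law of $\omega$ given $a(\omega)=a$. For almost every $a$, it is concentrated on $\{\omega\in A:a(\omega)=a\}$ and has mean $a$. Fix such an $a$. Then (9) gives
$$\int\delta(b,\omega)\,d\mu_a(\omega)=W(b-a)\qquad\text{for all }b\in\Xi.\tag{10}$$

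Call $\xi$ a *tangent vector* at $a$ if $(b_k-a)/t_k\to\xi$ for some $b_k\in\Xi$ and $t_k\downarrow0$. For $\omega\in A$ with $a(\omega)=a$ and any fixed $z$, Step 1 gives
$$0\le\delta(b_k,\omega+t_kz)=\delta(b_k,\omega)-2t_k\langle b_k-a,z\rangle+t_k^2z^\top Sz+o(t_k^2).$$
Consequently,
$$\liminf_k\frac{\delta(b_k,\omega)}{t_k^2}\ \ge\ K_\omega(\xi):=\sup_z\{2\langle\xi,z\rangle-z^\top S(\omega)z\}.$$
Fatou's lemma and (10) now imply
$$\int K_\omega(\xi)\,d\mu_a(\omega)\le W(\xi)\qquad\text{for every tangent vector }\xi\text{ at }a.\tag{11}$$
Note that $K_\omega(\xi)>0$ for $\xi\ne0$, and that $K_\omega(\xi)<\infty$ only if $\xi$ lies in the range of $HS(\omega)$.

*Step 3: Absolute continuity.* Since $f$ is Lipschitz, each coordinate vector of $\mathbb R^p$ is the first block of some tangent vector at $a$. By (11), these $p$ tangent vectors lie in the range of $Da=HS$ for $\mu_a$-almost every $\omega$. Hence the derivative of $\omega\mapsto x$ is almost surely onto $\mathbb R^p$. By the coarea formula, the preimage of any null set in $\mathbb R^p$ has prior probability zero. Thus $x$ has a density, and by Rademacher's theorem $f$ is almost surely differentiable at $x$.

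*Step 4: The form of the derivative.* At such an $x$, the tangent vectors form the $p$-dimensional plane $T$. The function $\delta(\cdot,\omega)$ is minimized over $\Xi$ at $a$, so (9) gives $\omega-a\in T^\perp$. By (11), $W$ is positive definite on $T$. Choose an orthonormal basis $U$ of $T$, measurably in $a$.

The chain rule for $a=(x,f(x))$ shows that the range of $HS$ is contained in $T$. Applying (11) to the columns of $U$ gives the opposite inclusion almost surely. Since $S\succeq0$ and its range is that of $HU$, we have $S=HUBU^\top H$ with $B$ symmetric and positive definite. Therefore $Da=UBU^\top H$ and $K_\omega(Uc)=c^\top B^{-1}c$.

Summing (11) over the columns of $U$ gives $E[\operatorname{tr}B^{-1}|a]\le p$. We obtain $\Omega_0$ by removing the exceptional null sets from $A$. Q.E.D.

**Proof of Theorem 1.** Let $\Omega_0$ be a set on which Lemma 1 holds for both senders.

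*Item 1.* The plane $T_+$ is positive definite and has dimension $p$, so $W$ is negative definite on $T_+^\perp$. In the same way, $W$ is positive definite on $T_-^\perp$. Hence $T_+^\perp\cap T_-^\perp=\{0\}$. Both affine planes contain $\omega$ by Lemma 1, so they meet only there. As $T_\pm$ depends only on $a_\pm$, the map $(a_+,a_-)$ is injective on $\Omega_0$.

*Item 2.* Let $\Phi(\omega)\in\mathbb R^p\times\mathbb R^q$ consist of the first block of $a_+$ and the second block of $a_-$. This map is injective on $\Omega_0$. The linear map $c\mapsto(c,Df_+c)$ from $\mathbb R^p$ to $T_+$ has determinant $\pm j_{f_+}$ in the basis $U_+$, and similarly for the rival. Thus $j_{f_+}j_{f_-}|\det D\Phi|$ is the absolute determinant of $(Da_+,Da_-):\mathbb R^M\to T_+\times T_-$ in the bases $U_\pm$.

By Lemma 1, the matrix of this map is $\operatorname{diag}(B_+,-B_-)\,U^\top H$, where $U=(U_+\ U_-)$. Furthermore,
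$$(\det U)^2=|\det(U^\top HU)|=\left|\det\begin{pmatrix}\mathrm{Id}&C\\C^\top&-\mathrm{Id}\end{pmatrix}\right|=\det(\mathrm{Id}+C^\top C).$$
Hence $j_{f_+}j_{f_-}|\det D\Phi|=\mathcal J>0$. The area formula gives the joint density $r=\mu_0/\mathcal J$. By (3), $\log\mathcal J$ has an integrable negative part and a non-negative mean.

*Item 3.* Almost surely,
$$-\log r_+-\log r_-=-\log\mu_0+\log\frac{r}{r_+r_-}+\log\mathcal J.$$
Each term on the left has an integrable positive part. Each term on the right has an integrable negative part; for the middle term this holds because $E[r_+r_-/r]\le1$. All five terms are therefore integrable, and taking expectations gives (4). Q.E.D.

## B. Proofs: From Entropy to Utility

We need the following special case of Li and Salavessa (2011, Theorem 1.1(1)). Let $p\ge2$, and let $f$ be a smooth map from a flat $p$-dimensional torus to $\mathbb R^q$ with $\|Df\|<1$. Then the mean curvature flow of its graph, in the metric $|dx|^2-|dy|^2$, exists smoothly for all $t\ge0$. It remains the graph of a map $f_t$ with $\|Df_t\|<1$.

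**Proof of Proposition 1.** We may assume $p\ge2$. The case $p=1$ follows by adding a variable on which $f$ does not depend and integrating it out.

*Step 1: Monotonicity.* Suppose that $f$ is smooth and periodic, with $\|Df\|<1$. Lift the flow to $\mathbb R^p$. We obtain parametrizations $F_t$ of the graphs of periodic maps $f_t$, with
$$\partial_tF_t=\Delta F_t=:\mathbf m.$$
Here $\Delta$ is the Laplacian of the metric induced by $W$, and the mean curvature vector $\mathbf m$ is normal to the graph. The volume evolves by $\partial_t\,d\mathrm{vol}=-W(\mathbf m)\,d\mathrm{vol}$.

Set $t_*=\theta/2$ and $w=f_{t_*}(0)$. For $t<t_*$, define
$$\tau=t_*-t,\qquad Z=F_t-(0,w),\qquad \rho=(4\pi\tau)^{-p/2}e^{-W(Z)/4\tau}.$$
Split $Z=Z^\parallel+Z^\perp$ into its tangent and normal parts. Since $\nabla W(Z)=2Z^\parallel$ and $\Delta W(Z)=2p+2\langle Z,\mathbf m\rangle$,
$$\frac{\partial_t\rho}{\rho}=\frac p{2\tau}-\frac{W(Z)}{4\tau^2}-\frac{\langle Z,\mathbf m\rangle}{2\tau},\qquad
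\frac{\Delta\rho}{\rho}=-\frac p{2\tau}+\frac{W(Z^\parallel)}{4\tau^2}-\frac{\langle Z,\mathbf m\rangle}{2\tau}.$$
By periodicity, the second block of $Z$ and all derivatives of $F_t$ are bounded on $[0,t_*]$. Hence $\rho$ and its derivatives have Gaussian decay, locally uniformly in $t<t_*$. We may therefore differentiate under the integral and use $\int\Delta\rho\,d\mathrm{vol}=0$. This gives Huisken's formula
$$\frac d{dt}\int\rho\,d\mathrm{vol}=\int\big(\partial_t\rho+\Delta\rho-W(\mathbf m)\rho\big)\,d\mathrm{vol}=-\int W\Big(\mathbf m+\frac{Z^\perp}{2\tau}\Big)\rho\,d\mathrm{vol}.$$
The right side is non-negative, because $W$ is negative definite on the normal spaces.

*Step 2: The limit.* By compactness, $\|Df_t\|\le L<1$ and $|\partial_tf_t|\le c$ on $[0,t_*]$. Parametrize the graph by $x$ and substitute $x=\sqrt\tau\,\xi$. The vector $(f_t(\sqrt\tau\xi)-w)/\sqrt\tau$ has norm at most $L|\xi|+c\sqrt\tau$. As $\tau\to0$, it converges to $Q\xi$, where $Q=Df_{t_*}(0)$. By dominated convergence,
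$$\lim_{t\uparrow t_*}\int\rho\,d\mathrm{vol}=(4\pi)^{-p/2}\int e^{-\xi^\top(\mathrm{Id}-Q^\top Q)\xi/4}\det(\mathrm{Id}-Q^\top Q)^{1/2}\,d\xi=1.$$
Thus $\int\rho\,d\mathrm{vol}\le1$ at $t=0$, which is (5).

*Step 3: Approximation.* Let $f$ be any 1-Lipschitz map. Let $\sigma_k$ be the $4k$-periodic zigzag function with slopes $\pm1$ that equals the identity on $[-k,k]$, applied to each coordinate. Mollify $f\circ\sigma_k$ at scale $1/k$ and multiply by $1-1/k$. The resulting maps $f^k$ are smooth and periodic, with $\|Df^k\|<1$. Moreover, $f^k\to f$ and $Df^k\to Df$ almost everywhere.

Each $f^k$ satisfies (5) with some $w_k$. If a subsequence of $w_k$ converges, Fatou's lemma gives (5) for $f$. Otherwise $|w_k|\to\infty$, and Fatou's lemma forces $j_f=0$ almost everywhere. In that case any $w$ will do. Q.E.D.

**Proof of Corollary 1.** We treat the sender and drop the index $+$. Take any $\theta>0$ for which $s_i=\min\{\lambda_i,\theta\}$ satisfy $\sum_is_i\ge V$. Let $\Lambda=\operatorname{diag}(\sqrt{\theta/s_i})\succeq\mathrm{Id}$. The map $\tilde f=f\circ\Lambda^{-1}$ is 1-Lipschitz, and
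$$j_{\tilde f}(\Lambda x)^2=\det(\mathrm{Id}-Df\,\Lambda^{-2}Df^\top)\ \ge\ \det(\mathrm{Id}-Df\,Df^\top)=j_f(x)^2 .$$
Apply Proposition 1 to $\tilde f$ and change variables. We get a $w$ such that
$$k(x)=\prod_i(2\pi s_i)^{-1/2}\exp\Big(-\frac{|\Lambda x|^2-|f(x)-w|^2}{2\theta}\Big)$$
satisfies $\int k\,d\mathrm{vol}\le1$.

The action $(x,f(x))$ is a conditional expectation of $\omega$. Hence $E[x_i^2]\le\lambda_i$ and $E[f(x)]=0$, and the latter gives $E|f(x)-w|^2\ge E|f(x)|^2$. Also, $(\theta/s_i-1)\lambda_i=\theta-s_i$ for each $i$. Therefore
$$E|\Lambda x|^2-E|f(x)-w|^2\ \le\ V+\sum_i\Big(\frac\theta{s_i}-1\Big)\lambda_i\ =\ V+p\theta-\sum_is_i\ \le\ p\theta .$$
Gibbs' inequality yields $h(a)\le\frac12\sum_i\log(2\pi es_i)$.

If $V=0$, letting $\theta\to0$ contradicts the finiteness of $h(a)$. Hence $V>0$, and choosing $\theta$ with $\sum_is_i=V$ proves the claim. Q.E.D.

## C. Proofs: The Uncertainty Principle

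**Proof of Theorem 2.** We may assume $\mathcal D<\infty$. In normal coordinates, $\det\Sigma=\prod_i\lambda_i^+\prod_j\lambda_j^-$. Substituting Corollary 1 into (4) gives
$$R_+(V_+)+R_-(V_-)+I(a_+;a_-)+E[\log\mathcal J]\le\mathcal D.$$
All four terms are non-negative. This proves (7), and it shows that they all vanish for a Gaussian prior.

Conversely, suppose that $R_+(V_+)+R_-(V_-)=\mathcal D$. Then $a_+$ and $a_-$ are independent, and $E[\log\mathcal J]=0$. By (3), the latter forces $C=0$, that is, $T_+=T_-^\perp$ almost surely. These two random planes are independent and equal, so they are almost surely a fixed plane $T$.

Write $\omega=\omega'+\omega''$ with $\omega'\in T$ and $\omega''\in T^\perp$. By Lemma 1, $\omega'$ is the $T$-component of $a_+$, and $\omega''$ is the $T^\perp$-component of $a_-$. Hence $\omega'$ and $\omega''$ are independent. In orthonormal bases of $T$ and $T^\perp$, the covariance is then block diagonal, so $E[W(\omega')]=\bar V_+$ and $E[-W(\omega'')]=\bar V_-$.

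Revealing $\omega'$ induces the action $\omega'$, and likewise for $\omega''$. Thus $V_\pm=\bar V_\pm$. It follows that $\mathcal D=0$, so the prior is Gaussian. Q.E.D.

**Proof of Corollary 2.** Assume $\mathcal D<\infty$, and let $s_i^\pm$ be the numbers in (6) for $V=V_\pm$. Every summand in (6) is non-negative, so $s_i^\pm\ge e^{-2R_\pm(V_\pm)}\lambda_i^\pm$. Summing over $i$ and using (7) gives the first inequality.

For the second, the inequality of arithmetic and geometric means and (7) give
$$\Big(\frac{V_+}p\Big)^p\Big(\frac{V_-}q\Big)^q\ge\prod_is_i^+\prod_js_j^-\ge e^{-2\mathcal D}|\det(\Sigma H)|=|\det H|\,N(\omega)^M.$$
By Theorem 2, the second step is an equality exactly for Gaussian priors, and then $s^\pm=\lambda^\pm$. The first step is an equality exactly when each of the two families is constant. Q.E.D.

**Lemma 2 (Rare neutral shocks are worthless).** *Let $W(\eta)=0$. Let $\zeta$ be independent of $\omega$, equal to $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each, and zero otherwise. Then $\omega_\varepsilon=\omega+\zeta\eta$ has a density, mean zero, covariance $\Sigma+\eta\eta^\top$ and entropy at least $h(\omega)$. Moreover,*
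$$\limsup_{\varepsilon\to0}V_\pm(\omega_\varepsilon)\le V_\pm(\omega).$$

**Proof.** The claims about the density and moments are immediate, and $h(\omega_\varepsilon)\ge h(\omega_\varepsilon|\zeta)=h(\omega)$.

A signal $s$ about $\omega_\varepsilon$ is also a randomized signal about $\omega$. Let $b=E[\omega|s]$. Since $W(\eta)=0$,
$$E\big[W(E[\omega_\varepsilon|s])\big]=E[W(b)]+2E[\zeta\langle b,\eta\rangle],$$
and $\pm E[W(b)]\le V_\pm(\omega)$. For every $K>0$ we have $|b|\le K+E[|\omega|\mathbf 1_{|\omega|>K}\,|\,s]$. As $E|\zeta|=\sqrt\varepsilon$ and $E[\zeta^2]=1$, the Cauchy–Schwarz inequality gives
$$E[|\zeta||b|]\le K\sqrt\varepsilon+E[|\omega|^2\mathbf 1_{|\omega|>K}]^{1/2}.$$
This bound does not depend on $s$. Let $\varepsilon\to0$ and then $K\to\infty$. Q.E.D.

**Proof of Proposition 2.** If both losses exceeded $\ell$, strict monotonicity of $R_\pm$ would contradict (7). Hence the supremum is at most $\ell$.

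For the reverse inequality, let $s^\pm$ be the numbers in (6) for $V=\bar V_\pm-\ell$. Start from the centered Gaussian with covariance $\operatorname{diag}(s^+,s^-)$, whose values are at most $\bar V_\pm-\ell$. Consider the $2^M$ vectors
$$\eta=2^{-M/2}\Big(\big(\pm\sqrt{\lambda_i^+-s_i^+}\big)_{i\le p},\ \big(\pm\sqrt{\lambda_j^--s_j^-}\big)_{j\le q}\Big),$$
one for each choice of signs. Each satisfies $W(\eta)=2^{-M}(\ell-\ell)=0$, and the matrices $\eta\eta^\top$ sum to $\Sigma-\operatorname{diag}(s^+,s^-)$.

Apply Lemma 2 to these vectors one after another, each time with $\varepsilon$ small enough. The resulting prior has covariance $\Sigma$, and its values exceed $\bar V_\pm-\ell$ by as little as we wish. Its entropy is at least that of the initial Gaussian, so
$$\mathcal D\le R_+(\bar V_+-\ell)+R_-(\bar V_--\ell)=d.$$
Q.E.D.

## D. Proofs for the Applications

We use Theorem 1.1 of Fathi (2018) in the following form. Let $X$ be centered in $\mathbb R^n$, and let $Y=\nabla\varphi(X)$ with $\varphi$ convex. If both have finite variance and entropy, then $E[X^\top Y]\ge h(X)+h(Y)-n\log2\pi$. Rescaling $Y$ and optimizing over the scale gives
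$$E[X^\top Y]\ \ge\ \frac n{2\pi e}\,e^{(h(X)+h(Y))/n}.\tag{12}$$

**Proof of Proposition 3.** We work in the coordinates $(u,v)$, where $H=\frac12\begin{pmatrix}0&\mathrm{Id}\\\mathrm{Id}&0\end{pmatrix}$. The identities $\nabla\psi=Ha_+$ and $Da_+=UBU^\top H$ are invariant under linear changes of coordinates. Write $a_+=(a_1,a_2)$, and let $U_1,U_2$ be the two $n\times n$ blocks of $U$. Then
$$a_2=2\nabla_u\psi,\quad a_1=2\nabla_v\psi,\quad D_ua_2=\tfrac12U_2BU_2^\top,\quad D_va_1=\tfrac12U_1BU_1^\top .$$
The condition $U^\top HU=\mathrm{Id}$ says that $U_1^\top U_2$ is the identity plus a skew-symmetric matrix, so its determinant is at least one. Hence $D_ua_2$ and $D_va_1$ are positive definite, and
$$\det D_ua_2\,\det D_va_1\ \ge\ 4^{-n}(\det B)^2.\tag{13}$$

The map $(u,v)\mapsto(a_2,v)$ is injective on $\Omega_0$. Indeed, if two points had the same image, $\psi$ would be affine on the segment between them, contradicting $D_ua_2\succ0$. The area formula, independence and the symmetric argument give
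$$h(a_2|v)=h(u)+E[\log\det D_ua_2],\qquad h(a_1|u)=h(v)+E[\log\det D_va_1].$$
Both logarithms are integrable. Their positive parts are integrable by Gibbs' inequality with a Gaussian $k$, and the negative part of their sum is integrable by (13) and (3). These two inequalities also give
$$h(a_2|v)+h(a_1|u)\ge h(u)+h(v)-n\log4.\tag{14}$$

Since $a_+=E[\omega|a_+]$, we have $V_+=E[u^\top a_2]=E[v^\top a_1]$. Apply (12) conditionally on $v$, and then conditionally on $u$. Jensen's inequality yields
$$V_+\ge\frac n{2\pi e}e^{(h(u)+h(a_2|v))/n},\qquad V_+\ge\frac n{2\pi e}e^{(h(v)+h(a_1|u))/n}.$$
Multiplying these bounds and using (14) gives $V_+^2\ge n^2N(u)N(v)/4$.

Finally, suppose that $u$ and $v$ are Gaussian with $\Sigma_u\Sigma_v=c\,\mathrm{Id}$. Then $N(u)N(v)=c$ and $\bar V_+=n\sqrt c/2$, so equality holds. Q.E.D.
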